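# The Speed Limit of Gradient Descent in Linear Next-token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear next-token prediction (NTP), gradient descent (GD) with a small constant step-size drives the loss to the data entropy and aligns the decoder with a max-margin direction. We determine how much a step-size schedule can accelerate this. Our lower bound uses a training set with two tokens and four contexts. Any schedule that keeps the loss bounded on it from all low-loss starts, and tolerates a perturbation of one embedding, leaves a gap of at least $e^{-C\sqrt k}$ to the entropy, at every iteration $k$ and from every initialization. Conversely, for every $r(k)=o(\sqrt k)$ we construct one data-independent schedule that eventually attains gap $e^{-r(k)}$ and margin error $1/r(k)$ on every NTP-compatible and NTP-separable training set. Thus $o(\sqrt k)$ is exactly the range of attainable exponents. The barrier is caused by contexts with several continuations: with one-hot labels, every $r(k)=o(k)$ is attainable. We also show that one such context removes the acceleration given by monotone schedules and by normalized GD.

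## 1 Introduction

In language data, a context is usually followed by several different tokens, but by few of those in the vocabulary. Thrampoulidis [1] described what this does to the implicit bias of a linear decoder. The GD iterates converge on a data subspace, where they fit the log-odds of the observed tokens. On the orthogonal complement they diverge, along the solution of a support-vector machine (SVM).

That result concerns a small constant step-size and gives no rate. In one-hot classification, such steps reduce the loss like $1/k$ and the margin error like $1/\log k$ [2]. There the slowness is easily removed. Curvature vanishes with the loss, so the steps may grow, and the rates improve to $e^{-ck}$ and $1/k$ [5, 6]. Experiments with normalized GD in [1, App. A] suggest that NTP might behave in the same way.

We ask: *How fast can the conclusions of [1] be reached, if the step-sizes may be any sequence?*

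**Model.** We keep the model of [1]: finitely many distinct contexts, fixed embeddings, sparse next-token distributions and a trainable linear decoder. We only replace the constant step-size by a *schedule*, that is, a sequence of positive numbers fixed before training. It may be unbounded and non-monotone.

### 1.1 Contributions and Organization

**Lower bound.** In Sec. 3 we prove that stable schedules cannot beat $e^{-C\sqrt k}$. Two constraints multiply. A context with two continuations makes a step of size $\eta$ cost about $\log\eta$ iterations. Two contexts at an obtuse angle force the steps to pass gradually through all scales. Reaching loss gap $e^{-L}$ therefore costs about $1+2+\dots+L$ iterations.

**A matching schedule.** In Sec. 4 we attain every exponent $o(\sqrt k)$, globally and without knowledge of the data, while keeping the implicit bias found in [1].

**Normalized GD.** In Sec. 5 we give a two-context example on which normalized GD grows the norm only logarithmically and does not reach the entropy.

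Secs. 6 and 7 discuss related work and limitations. Complete proofs are in App. A.

## 2 Setup

A training set $\mathcal T$ of $n$ sequences has $m$ distinct contexts. Context $j$ has frequency $\pi_j$, embedding $h_j\in\mathbb R^d$, and next-token distribution $p_j$ with support $\mathcal S_j\subseteq[V]$. As in [1], some support is a proper subset of $[V]$. We call context $j$ *ambiguous* if $|\mathcal S_j|\ge2$. With $\mathbb S$ the softmax and $\mathcal H$ the empirical conditional entropy, the loss and its gap are
$$
\mathrm{CE}(W)=-\sum_j\pi_j\sum_{z\in\mathcal S_j}p_{j,z}\log\mathbb S_z(Wh_j),\qquad \mathcal E(W)=\mathrm{CE}(W)-\mathcal H .
$$
Norms are Euclidean. Put $M=\sqrt2\max_j\|h_j\|$. The function $\mathcal E$ is convex, $M$-Lipschitz and $M^2$-smooth.

**Compatibility and separability.** Let $\mathcal F$ be the span of the matrices $(e_z-e_{z'})h_j^\top$ with $z,z'\in\mathcal S_j$. All training sets below satisfy the two conditions of [1]. First, some $W^\star\in\mathcal F$ has $(e_z-e_{z'})^\top W^\star h_j=\log(p_{j,z}/p_{j,z'})$ for all such $j,z,z'$. Second, the constraints
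$$
(e_z-e_{z'})^\top Wh_j=0,\qquad (e_z-e_v)^\top Wh_j\ge1\qquad(z,z'\in\mathcal S_j,\ v\notin\mathcal S_j)\tag{1}
$$
are feasible. Their minimum-norm solution is $W^{\rm mm}$, and $\gamma=1/\|W^{\rm mm}\|$.

The *margin error* $\operatorname{err}(W)$ is the largest amount by which $W/(\gamma\|W\|)$ violates a constraint in (1). Since $W^{\rm mm}$ is unique, $\operatorname{err}(W_k)\to0$ exactly when $W_k$ converges in direction to $W^{\rm mm}$.

**Schedules.** GD is the iteration $W_{k+1}=W_k-\eta_k\nabla\mathcal E(W_k)$. For small constant steps, [1, Lem. 2 and Thm. 2] state that $\mathcal E(W_k)\to0$, $\operatorname{err}(W_k)\to0$ and $\mathcal P_{\mathcal F}(W_k)\to W^\star$. The steps there are chosen to ensure descent. We ask for much less.

**Definition 1 (Stability).** A schedule is *stable* on $\mathcal T$ if there are $\varepsilon_0>0$ and $B<\infty$ such that $\mathcal E(W_0)\le\varepsilon_0$ implies $\mathcal E(W_k)\le B$ for all $k$.

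Throughout, $s(y)=1/(1+e^y)$, $\log^+=\max(\log,0)$, and
$$
P_k=\sum_{i<k}\log^+\eta_i .
$$

## 3 How large can the step-sizes be?

For $\lambda>0$, let $\mathcal T_\lambda$ have $V=2$ and four equally frequent contexts with embeddings
$$
h_1=3\sqrt\lambda\,e_1,\qquad h_2=\sqrt2\,e_2,\qquad h_{3},h_4=(e_3\pm\sqrt3\,e_4)/\sqrt2 .
$$
Context 1 has $p_1=(2/3,1/3)$. The others are always followed by token 1. The embeddings are linearly independent, so both conditions of Sec. 2 hold.

Let $x,y,u,w$ be the four logit differences $(e_1-e_2)^\top Wh_j$, and put $\xi=x-\log2$. A GD step of size $\eta$ splits into three independent systems:
$$
\xi'=\xi\,\big(1-\eta\lambda\varphi(\xi)\big),\qquad \varphi(\xi)=\frac92\cdot\frac{s(-\xi-\log2)-2/3}{\xi},\tag{2}
$$
$$
y'=y+\eta s(y),\tag{3}
$$
$$
u'=u+\eta s(u)-\tfrac12\eta s(w),\qquad w'=w+\eta s(w)-\tfrac12\eta s(u).\tag{4}
$$
Here $\varphi$ is analytic, with $\varphi(0)=1$ and $\varphi'(0)=-1/6$. From the definitions,
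$$
\mathcal E(W)\ge\tfrac14\log(1+e^{-y}),\qquad \operatorname{err}(W)\ge\min\Big\{\frac12,\frac{|x|}{2|y|}\Big\}.\tag{5}
$$
It therefore suffices to bound the growth of $y_k$. The ambiguous context gives the first restriction.

**Lemma 1 (Cost of long steps).** Let $D_k(\lambda)$ be the maximum of $|\xi_k|$ in (2) over $|\xi_0|\le D_0$, where $D_0>0$ may depend on $\lambda$.

(a) If $\sup_kD_k(\lambda)<\infty$ for all $\lambda$ in a set of positive measure, then $P_k=O(k)$.

(b) If $D_k(\lambda)\to0$ for every $\lambda>0$, then $P_k=o(k)$.

This still permits an occasional step of size $e^{ck}$. The obtuse pair rules that out.

**Lemma 2 (Scales cannot be skipped).** Suppose that, for some $B\geq0$, every solution of (4) with $u_0,w_0\ge B$ has $u_k,w_k\ge-B$ for all $k$. Fix $\varepsilon>0$, take $L_0$ sufficiently large, and put $L_k=\log\big(e^{L_0}+\sum_{i<k}\eta_i\big)$. Then, with an absolute constant $C$,
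$$
\eta_k\le CL_{k+1}e^{L_k},\qquad L_k\le C\big(L_0+\sqrt{\varepsilon k+P_k}\big).
$$

*Proof sketch (App. A.1.2 for details).* A step much larger than the sum of its predecessors finds some trajectory that has hardly moved. It throws one coordinate forward and the other far back. The schedule must then return to the lower scale and climb again slowly. Otherwise it throws a coordinate back still farther, and stability forbids this from continuing indefinitely. The iterations spent on the climb outweigh the scales that were skipped. ∎

**Theorem 1 (Lower bound).** Let a schedule be stable on $\mathcal T_\lambda$ for all $\lambda$ in a set of positive measure. Then for every $\lambda>0$ and every $W_0$ there is $C$ such that
$$
\mathcal E(W_k)\ge e^{-C\sqrt k}\qquad\text{for all }k\ge1 .
$$
If $\mathcal E(W_k)\to0$, then also $\operatorname{err}(W_k)\ge1/(C\sqrt k)$ for all large $k$. If the schedule is monotone, these bounds improve to $1/(Ck)$ and $1/(C\log k)$.

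The set of $\lambda$ may be an arbitrarily short interval. The schedule may thus depend on the data, known to any fixed precision.

Stability refers to a sublevel set of the loss, which is unbounded. The exponent $1/2$ persists if we only ask for guarantees on bounded sets.

**Theorem 2 (Bounded initializations).** Suppose that, for all $\lambda$ in a set of positive measure, $\mathcal E(W_k)\to0$ and $\operatorname{err}(W_k)\to0$ on $\mathcal T_\lambda$, uniformly over each bounded set of initializations. Then for each such $\lambda$ and every $W_0$ there is $C$ such that, for infinitely many $k$,
$$
\mathcal E(W_k)\ge e^{-C\sqrt{k\log k}},\qquad \operatorname{err}(W_k)\ge\frac1{C\sqrt{k\log k}} .
$$

## 4 An optimal schedule

Fix nondecreasing integers $\omega_\nu\to\infty$ with $1\le\omega_\nu\le\nu$. The schedule runs in epochs $\nu=1,2,\dots$. In epoch $\nu$, write $\omega=\omega_\nu$ and $\Lambda=2^\nu$.

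- A *block* consists of $\omega^2\Lambda$ short steps of size $1/\omega$.
- A *round* is a block followed by one long step.
- The epoch consists of an opening block, followed by rounds whose long steps are
$$
1,\ e^{1/\omega},\ e^{2/\omega},\ \dots,\ e^{\Lambda},\ \dots,\ e^{2/\omega},\ e^{1/\omega},\ 1 .
$$

**Theorem 3 (Upper bound).** Let $0<r(k)=o(\sqrt k)$. There is a choice of $(\omega_\nu)$, depending only on $r$, such that on every training set, from every $W_0$, and for all large $k$,
$$
\mathcal E(W_k)\le e^{-r(k)},\qquad \|\mathcal P_{\mathcal F}(W_k)-W^\star\|\le e^{-r(k)},\qquad \operatorname{err}(W_k)\le\frac1{r(k)} .
$$
The first two bounds hold uniformly over $W_0$ in any sublevel set of $\mathcal E$, and the third uniformly over any bounded set. In particular, the schedule is stable on every training set.

For one-hot training sets the same holds for every $0<r(k)=o(k)$, after deleting all blocks except the opening ones.

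*Proof sketch (App. A.2 for details).* Early epochs may be badly tuned to the data. The descending half of a late epoch brings any trajectory back to bounded loss, and the next opening block makes the loss small. From then on, each block reduces the gradient on $\mathcal F$ to roughly the square of the out-of-support mass. The next long step is then harmless on $\mathcal F$, and acts on $\mathcal F^\perp$ as a gradient step on a smoothed margin. Epoch $\nu$ reaches gap $O(e^{-\Lambda})$ in $O(\omega^3\Lambda^2)$ iterations. ∎

Call a positive sequence $r(k)\to\infty$ *attainable* if a single schedule gives $\mathcal E(W_k)\le e^{-r(k)}$ for all large $k$, on every training set and uniformly over each sublevel set of initializations.

**Corollary 1 (Exact speed limit).** The sequence $r$ is attainable if and only if $r(k)=o(\sqrt k)$.

## 5 Normalized Gradient Descent

Normalized GD is the iteration $W_{k+1}=W_k-\alpha\nabla\mathcal E(W_k)/\|\nabla\mathcal E(W_k)\|$. Its step-sizes depend on the iterate, so Theorem 1 does not apply. Nevertheless, its advantage in the experiments of [1] does not extend to a better asymptotic rate.

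**Proposition 1.** Keep only contexts 1 and 2 of Sec. 3, with equal frequencies and embeddings $e_1,e_2$. For every $\alpha>0$ and almost every $W_0$, normalized GD satisfies
$$
\|W_k\|=\Theta(\log k),\qquad \liminf_k\mathcal E(W_k)>0,\qquad \limsup_k\ \operatorname{err}(W_k)\log k>0 .
$$

Almost the entire length of each step is spent oscillating on $\mathcal F$. The proof is in App. A.3.

## 6 Related work

The model and its limiting behavior are from [1], which builds on [2, 3]. For binary data that are only partly separable, Ji and Telgarsky [3] prove a nearly $1/k$ loss rate and logarithmic rates in direction with bounded steps. For separable one-hot data, faster rates follow from normalized or loss-adaptive steps [4, 5, 6], norm rescaling [7] and large constant steps [8, 9]. Wang, Min and Wu [7] also give lower bounds for GD and normalized GD in that setting. These accelerations assume full separability, which excludes ambiguous contexts.

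On general smooth convex functions, schedules give polynomial anytime acceleration [10], and recent work limits its exponent [11, 12, 13]. In those lower bounds the hard function may change with the iteration count. Ours concerns a fixed problem, on which Theorem 3 beats every polynomial rate.

Closest to our upper bound is the work of Davis, Drusvyatskiy and Jiang [14]. They alternate short steps, which approach a "ravine", with long Polyak steps, and obtain local complexity $O(\log^2(1/\varepsilon))$ under fourth-order growth. We take the alternation from them. Our schedule is non-adaptive, converges globally, and treats an infimum at infinity. Theorem 1 shows that in our setting the squared logarithm is necessary.

Several other tools are borrowed. The arcsine averaging in Lemma 1(b) is classical potential theory [15], applied to step-sizes by Altschuler and Parrilo [16]. The descending half of an epoch adapts Goffin's geometric step decay [17]. The margin estimate follows the log-sum-exp viewpoint of [5]. Period-two oscillations of normalized GD near minimizers were analyzed in [18]. We know of no earlier counterpart of Lemma 2.

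## 7 Conclusion, limitations and future work

Step-sizes alone can accelerate the results of [1] exponentially, but only up to exponent $o(\sqrt k)$. A single ambiguous context separates this limit from the one-hot case. Several questions remain.

• **Adaptivity and momentum.** Theorems 1 and 2 concern predetermined schedules. They do not cover line searches, momentum or preconditioning.

• **A known horizon.** We require control of all iterates. A schedule designed for one final iterate, with arbitrarily large losses before it, is outside our bounds.

• **Weaker uniformity.** We do not know whether the factor $\sqrt{\log k}$ in Theorem 2 is needed. We also prove no lower bound for schedules required to work from only one initialization.

## A Proofs

Unnumbered constants $c,C$ may change from line to line.

### A.1 Lower bounds

#### A.1.1 Proof of Lemma 1

The values of $\xi_k$ form an interval containing $0$ and one of $\pm D_k$. We have $D_k>0$, because each step is a nonconstant analytic map.

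For small $\xi\neq0$, define $a$ by $1=a\varphi(\xi/2)+(1-a)\varphi(\xi)$. Since $\varphi'(0)\ne0$, we have $a\to2$ as $\xi\to0$. Choose $\xi_*>0$ so that $a\in[1,3]$ for $0<|\xi|\le\xi_*$. Taking $\xi$ in the interval with $|\xi|=\min(D_k,\xi_*)$ gives
$$
|1-\eta_k\lambda|\le3|1-\eta_k\lambda\varphi(\xi/2)|+2|1-\eta_k\lambda\varphi(\xi)|\le\frac{8D_{k+1}}{\min(D_k,\xi_*)} .\tag{6}
$$

*Part (a).* If $D_k(\lambda)$ is bounded, multiplying (6) over the steps gives $\sum_{i<k}\log|1-\eta_i\lambda|\le C_\lambda k$. Hence for some integer $N$ the Borel set
$$
A=\Big\{\lambda\in[1/N,N]:\ \sum_{i<k}\log|1-\eta_i\lambda|\le Nk\ \text{ for all }k\Big\}
$$
has positive measure.

The average of $\log|1-\eta\lambda|$ over $A$ is at least $\log^+\eta-C$, uniformly in $\eta>0$. Indeed, for $\eta\le1/(2N)$ the integrand is at least $-\log2$. For larger $\eta$ it equals $\log\eta+\log|\lambda-1/\eta|$, and the negative part of $\log|\cdot|$ is integrable. Averaging the inequality that defines $A$ gives $P_k\le(N+C)k$.

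*Part (b).* Fix $\delta>0$. If $|1-\eta_k\lambda|\ge\delta$, then $\eta_k\lambda/|1-\eta_k\lambda|\le1+1/\delta$. Evaluating (2) at the endpoint $\pm D_k\to0$ then gives
$$
D_{k+1}\ge(1-o(1))\,|1-\eta_k\lambda|\,D_k .
$$
For the other steps use (6) and $\log 8<3$. Telescoping shows that, for every $\lambda$,
$$
\limsup_k\frac1k\sum_{i<k}\Big(\log|1-\eta_i\lambda|-3\cdot\mathbf 1\{|1-\eta_i\lambda|<\delta\}\Big)\le0 .\tag{7}
$$

Let $1/\lambda$ have the arcsine law on $[\theta,1]$, where $0<\theta<1$. Its logarithmic potential is [15]
$$
\mathbb E\log|1/\lambda-\eta|=\log\frac{1-\theta}4+g(\eta),
$$
where $g=0$ on $[\theta,1]$ and $g(\eta)=\operatorname{arccosh}\big|\frac{2\eta-1-\theta}{1-\theta}\big|$ elsewhere. Consequently
$$
\mathbb E\log|1-\eta\lambda|=g(\eta)-g(0)\ge\log^+\eta-g(0).
$$
By (a), the averages in (7) are bounded above uniformly in $k$ and $\lambda\in[1,1/\theta]$. The reverse Fatou lemma yields
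$$
\limsup_kP_k/k\le g(0)+3\sup_\eta\mathbb P\big(|1/\lambda-\eta|<\delta\big).
$$
Let $\delta\to0$ and then $\theta\to0$. Both terms vanish. ∎

#### A.1.2 Key lemma: proof of Lemma 2

Take $L_0\ge\max(B,1)$ so large that $Le^{-L/4}\le\varepsilon$ for $L\ge L_0$. Call $\varepsilon+\log^+\eta$ the *cost* of a step $\eta$. If $L\ge L_0$, $b\ge L/2$, $A\ge2$ and $\eta\le Ae^b$, then
$$
L\log(1+\eta e^{-b})\le4\log(1+A)\,(\varepsilon+\log^+\eta).\tag{8}
$$
Indeed, if $\eta\ge e^{L/4}$ then $L\le4\log^+\eta$. Otherwise the left side is at most $Le^{-L/4}$.

A *path* means a continuous path of initializations in $[B,\infty)^2$. System (4) is symmetric, so we may exchange the names $u,w$ along a whole path. A *$\Delta$-arc at time $k$* is a path on which $L_k-w_k$ runs through $[\Delta/2,\Delta]$ while $L_k\le u_k\le L_k+3\Delta$.

**Step 1: an oversized step creates an arc.** We claim that the following holds for an absolute constant $K_0$. Let $k\le i$, $b\ge0$ and $D\ge13$ satisfy
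$$
\sum_{k\le l<i}\eta_l\le e^b,\qquad b\le L_i\le b+D,\qquad \sigma:=\eta_ie^{-b}\ge K_0D .
$$
Suppose that on some path $w_k$ runs through $[b+1,b+7]$ while $w_k+5\le u_k\le b+D-1$. Then there is a $\Delta$-arc at time $i+1$, with
$$
\Delta=\sigma/200,\qquad \Delta\le L_{i+1}/2,\qquad L_{i+1}-L_i\le\log(1+\sigma).\tag{9}
$$

The last inequality follows from $b\le L_i$. As long as both coordinates are at least $b$, step $l$ moves each by at most $\eta_le^{-b}$. By induction, each moves by at most $1$ between times $k$ and $i$. So on a subpath, $w_i$ runs through $[b+2,b+6]$ and $w_i+3\le u_i\le b+D$.

On this subpath put $\alpha=\eta_is(w_i)$. For $t\ge0$ we have $e^{-t}/2\le s(t)\le e^{-t}$. Hence
$$
\eta_is(u_i)\le2e^{-3}\alpha\le\alpha/10,\qquad \alpha\ge\sigma e^{-6}/2 .
$$
Both $u_i$ and $w_i$ are within $D+\log(1+\sigma)$ of $L_{i+1}$. This distance is at most $\alpha/20$ if $K_0$ is large. Then (4) gives
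$$
0.35\,\alpha\le L_{i+1}-u_{i+1}\le0.55\,\alpha,\qquad 0.9\,\alpha\le w_{i+1}-L_{i+1}\le1.05\,\alpha .
$$
Where $w_i=b+2$, the first difference is at least $0.35\,\sigma e^{-2}/2\ge4\Delta$. Where $w_i=b+6$, it is at most $0.55\,\sigma e^{-6}\le\Delta/2$. The second difference is positive and at most three times the first. After exchanging $u$ and $w$, a further subpath is thus a $\Delta$-arc.

Finally, $u_{i+1}\ge-B$ gives $4\Delta\le L_{i+1}+B\le2L_{i+1}$. This proves the claim.

Fix a large absolute constant $K\ge\max(13K_0,400)$. Whenever $\eta_i\ge Ke^{L_i}$, the claim applies with $k=0$, $b=L_i$, $D=13$ and the path $u_0=w_0+5$. By (9), every step therefore satisfies $\eta_ie^{-L_i}\le\max(K,100L_{i+1})$. This is the first assertion of the lemma.

**Step 2: cascades.** We scan the steps in order and group some of them into disjoint *cascades*. Outside a cascade, a step with $\eta_i<Ke^{L_i}$ is called *ordinary*. By (8) with $b=L=L_i$, it raises $L_i^2$ by at most $C$ times its cost. Any other step opens a cascade, and creates an arc with $\Delta\ge K/200$.

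Suppose the latest arc of an open cascade is a $\Delta$-arc at time $k$. Put $L=L_k$ and
$$
b_i=\log\Big(e^{L-\Delta}+\sum_{k\le l<i}\eta_l\Big)\qquad(i\ge k).
$$
By (9), $b_i\ge L/2$. For $i=k,k+1,\dots$, apply the first of these rules that fits.

1. If $b_i>L-3\Delta/4$, close the cascade just before step $i$.
2. If $\eta_i\ge K\Delta e^{b_i}$, apply Step 1 with $b=b_i$ and $D=5\Delta$, and continue from the new arc at time $i+1$.
3. Otherwise, move on to $i+1$.

In rule 2 the hypotheses of Step 1 hold. For $K$ large, $[b_i+1,b_i+7]\subset[L-\Delta,L-\Delta/2]$. On the corresponding part of the arc, $w_k+5\le u_k\le b_i+4\Delta$. Also $b_i\le L_i\le L+1\le b_i+5\Delta$. The new arc has parameter at least $K\Delta/200\ge2\Delta$.

A step under rule 3 raises $b_i$ by at most $\log(1+K\Delta)\le\log(1+200\Delta^2)\le3\Delta/4$, for $K$ large. Hence $b_i\le L$ until the next arc is created or the cascade closes. During that wait, $L_i$ rises by at most $\log2$.

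**Step 3: a closed cascade pays for its progress.** Let $\Delta$ be the latest parameter of a cascade. Its parameters at least double, so it contains $O(\log\Delta)$ arcs. By (9) and Step 2, the total rise of $L_i$ during the cascade is at most $C\log^2\Delta$.

If the cascade closes, $b_i$ has risen by at least $\Delta/4$ during the last wait. Summing (8) with $A=K\Delta$ shows that this wait costs at least
$$
\frac{L\Delta}{16\log(1+K\Delta)} .
$$
Over the whole cascade, $L_i^2$ rises by at most $2(L+1)\,C\log^2\Delta$. This is at most an absolute constant times the cost above.

Summing over ordinary steps and closed cascades, we obtain $L_k^2\le L_0^2+C(\varepsilon k+P_k)$ whenever no cascade is open. If one is open at time $k$, then $\Delta\le L_k/2$. It has then contributed at most $C\log^2L_k\le L_k/2$ to $L_k$, provided $L_0$ is large. This loses only a factor of $2$ in the bound on $L_k$. ∎

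#### A.1.3 Proof of Theorem 1

Every sublevel set $\{\mathcal E\le\varepsilon_0\}$ contains all points with $|\xi|$ small and $y,u,w$ large. A bound on $\mathcal E$ bounds $|\xi|$ above and $u,w$ below. Stability therefore gives the hypotheses of Lemma 1(a) and Lemma 2. With $\varepsilon=1$ we get $L_k=O(\sqrt k)$.

Now take any $y_0$. The sequence $y_k$ increases, and (3) gives
$$
e^{y_{k+1}}\ge e^{y_k}\big(1+\eta_ks(y_k)\big)\ge e^{y_k}+\eta_ks(-y_0).\tag{10}
$$
Thus $e^{y_k}\ge ce^{L_k}$. By the first assertion of Lemma 2, $y_{i+1}-y_i\le\eta_ie^{-y_i}\le CL_{i+1}$.

Let $i<k$ be the last index with $y_i\le L_k$. Then $y_{i+1}\le CL_k$, and the later increments up to time $k$ sum to at most $e^{-L_k}\sum_{l<k}\eta_l\le1$. If there is no such index, then $y_k\le y_0+1$. In both cases
$$
y_k\le CL_k .\tag{11}
$$
The first two claims follow from (5), since $\mathcal E(W_k)\to0$ forces $x_k\to\log2$.

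A monotone schedule with $P_k=O(k)$ is bounded. Then (3) gives $e^{y_{k+1}}-e^{y_k}\le C$, so $y_k\le\log k+O(1)$. Apply (5) again. ∎

#### A.1.4 Proof of Theorem 2

Lemma 1(a) gives $P_k=O(k)$. Fix $W_0$, and let $y_k^*$ be its solution of (3). The loss gap vanishes, so $y_k^*\to\infty$ and $\sum_k\eta_k=\infty$.

Take $N$ large. Let $y_0$ range over $[y_0^*,2y_N^*]$, with all other coordinates fixed, and let $[a_k,b_k]$ be the range of $y_k$. Then $b_N\ge2a_N$. The sequences $a_k,b_k$ are nondecreasing, and (10) shows that $a_N\to\infty$ as $N\to\infty$.

At $W^{\rm mm}$ we have $y=u=1$. Uniform convergence in direction thus gives $y_k/u_k\to1$ uniformly. Since $u_k$ does not depend on $y_0$, it follows that $b_k/a_k\to1$.

Let $k_1>N$ be the first time with $b_k\le\frac32a_k$, and let $k_0\in[N,k_1)$ be the last earlier time with $b_k\ge2a_k$. Then $a_{k_1}\ge\frac43a_{k_0}$.

Fix $k_0\le k<k_1$, and write $a=a_k$ and $F(y)=y+\eta_ks(y)$. We have $b_k>\frac32a$ and $b_{k+1}<2a_{k+1}$. Hence $F(a)<2F(a+2)$, which gives
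$$
\eta_ke^{-a}\big(\tfrac12-2e^{-2}\big)<a+4 .
$$
Since $a$ is large, $\eta_k\le5ae^a$. Consequently
$$
a_{k+1}\le F\big(a+\log(5a)\big)\le a+\log(5a)+1 .
$$
If $\eta_k\le e^{a/2}$, we also have $a_{k+1}\le F(a)\le a+e^{-a/2}$. In either case,
$$
a_{k+1}^2-a_k^2\le C(1+\log^+\eta_k)\log a_k .
$$
Summing gives $\frac7{16}a_{k_1}^2\le Ck_1\log a_{k_1}$. Therefore $y_{k_1}^*\le\frac32a_{k_1}\le C\sqrt{k_1\log k_1}$, with $C$ independent of $N$. Since $N$ was arbitrary, (5) completes the proof. ∎

### A.2 Upper bound

Unless stated otherwise, constants in this section depend only on the training set.

#### A.2.1 Auxiliary lemmata

Write $W=W^\star+X+Y$ with $X\in\mathcal F$ and $Y\in\mathcal F^\perp$. For $v\notin\mathcal S_j$, let $A_{jv}$ be the projection of $(e_z-e_v)h_j^\top$ onto $\mathcal F^\perp$. It is the same for all $z\in\mathcal S_j$. Then
$$
\mathcal E=f(X)+\sum_j\pi_j\log\Big(1+\sum_{v\notin\mathcal S_j}c_{jv}(X)\,e^{-\langle A_{jv},Y\rangle}\Big).\tag{12}
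$$
Here $c_{jv}(X)=e^{\ell_{jv}}/\sum_{z\in\mathcal S_j}e^{\ell_{jz}}$, where $\ell_j=(W^\star+X)h_j$. The function $f$ is the loss gap of the softmax restricted to the supports. It attains its minimum $f(0)=0$. Its Hessian form is a weighted sum of variances of in-support logits, so it is positive definite on $\mathcal F$.

Put
$$
Z(Y)=\sum_j\sum_{v\notin\mathcal S_j}\pi_jc_{jv}(0)\,e^{-\langle A_{jv},Y\rangle},\qquad \psi=\log Z .
$$
The function $\psi$ is convex and $M^2$-smooth. The matrix $-\nabla\psi$ is a convex combination of the $A_{jv}$, and $\langle A_{jv},W^{\rm mm}\rangle\ge1$. Hence $\gamma\le\|\nabla\psi\|\le M$.

For $\|X\|\le1$ and $Z\le1$, the sum in (12) and its first two derivatives are $O(Z)$. So there are $\mu>0$ and $\rho\in(0,1)$ such that, for $\|X\|\le1$ and $Z\le\rho$,
$$
\begin{gathered}
\mu I\preceq\nabla^2_{XX}\mathcal E\preceq M^2I,\qquad \|\nabla^2_{XY}\mathcal E\|+\|\nabla_X\mathcal E(0,Y)\|\le CZ,\qquad \mathcal E\le C(\|X\|^2+Z),\\
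\nabla_Y\mathcal E=Z\,(\nabla\psi+\Xi),\qquad \|\Xi\|\le C(\|X\|+Z).
\end{gathered}\tag{13}
$$
Decrease $\rho$ so that $M\|\Xi\|\le\gamma^2/2$ whenever $\|X\|,Z\le\rho$.

**Lemma 3 (One step on $\mathcal F^\perp$).** Suppose $\|X\|,Z\le\rho$ and $h:=\eta Z\le1/M^2$. After a step $\eta$, the decrease $\delta=\psi(Y)-\psi(Y')$ satisfies
$$
\delta\ge\gamma^2h/2,\qquad \gamma\|Y'-Y\|\le\delta+C(\|X\|+Z).
$$

*Proof.* Let $g=\nabla\psi(Y)$ and $\tilde g=\nabla\psi(Y-hg)$. The standard inequality for smooth convex functions [20, Thm. 2.1.5] is the first step in
$$
\psi(Y)-\psi(Y-hg)\ge h\langle\tilde g,g\rangle+\frac{\|g-\tilde g\|^2}{2M^2}\ge\frac h2\big(\|g\|^2+\|\tilde g\|^2\big)\ge\gamma h\|g\| .
$$
Since $Y'=Y-h(g+\Xi)$, we get $\delta\ge\gamma h\|g\|-Mh\|\Xi\|$. Both claims follow. ∎

**Lemma 4 (One round).** There is $\kappa>0$ such that the following holds in all late epochs. Suppose a round with long step $\eta$ starts at $\|X\|\le\rho$ and $Z=\zeta$, where $\eta\zeta\le\kappa$. Then Lemma 3 applies to all its steps. During its block, $\|X\|$ is at most the larger of its initial value and $C\zeta$. At the end of the round,
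$$
\|X\|\le C(\zeta+e^{-\Lambda})\le\rho,\qquad e^{1/\omega}\eta Z\le\kappa .
$$

*Proof.* Take $\kappa\le\min(\rho,1/M^2)$, small compared with $\rho$. Since $\eta\ge1$, we have $\zeta\le\kappa$. In late epochs, $\tau=1/\omega\le1/M^2$.

Put $R=\|\nabla_X\mathcal E\|$. Lemma 3 shows that a short step does not increase $Z$. By convexity, $Z\le\zeta$ along the whole step. Then (13) gives
$$
\|X'\|\le(1-\mu\tau)\|X\|+C\tau\zeta,\qquad R'\le(1-\mu\tau)R+C\tau\zeta^2 .
$$
The first inequality gives the stated bound during the block. In particular it keeps $\|X\|\le\rho$, so both inequalities can be iterated.

The contraction factor over the block is at most $e^{-\mu\omega\Lambda}\le e^{-2\Lambda}$. After the block, therefore,
$$
\|X\|\le C(\zeta+e^{-2\Lambda}),\qquad R\le C(\zeta^2+e^{-2\Lambda}).
$$
The long step moves $X$ by $\eta R\le C(\zeta+e^{-\Lambda})$, because $\eta\zeta\le1$ and $\eta\le e^\Lambda$.

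The long step has $h\le\kappa\le1/\gamma^2$. Lemma 3 gives $\eta Z'\le he^{-\gamma^2h/2}\le\kappa e^{-\gamma^2\kappa/2}$. This proves the last claim once $1/\omega\le\gamma^2\kappa/2$. ∎

**Lemma 5 (Entry).** Fix a sublevel set of initializations. In every sufficiently late epoch, all its trajectories have $\|X\|\le\rho$ and $Z\le\kappa$ after the opening block.

*Proof.* By (12), there is $\varepsilon>0$ such that $\mathcal E\le2\varepsilon$ implies both inequalities. Choose $W_\varepsilon=W^\star+tW^{\rm mm}$ with $t$ so large that $\mathcal E(W_\varepsilon)\le\varepsilon$. Define
$$
\mathcal K=\{U:(e_z-e_v)^\top Uh_j\ge0\ \text{ for all }j,\ z\in\mathcal S_j,\ v\in[V]\},\qquad q(W)=\operatorname{dist}(W,W_\varepsilon+\mathcal K).
$$
Adding an element of $\mathcal K$ does not increase the loss. So $\mathcal E\le\varepsilon$ on $W_\varepsilon+\mathcal K$.

Hoffman's theorem [19] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. The violations of $\mathcal K$ at $W$ are at most $n\,\mathrm{CE}(W)$, since $\pi_jp_{j,z}\ge1/n$. Hence $q\le C(1+\mathcal E)$. In particular, there are $c_0,q_0>0$ such that $\mathcal E-\varepsilon\ge c_0q$ whenever $q\ge q_0$.

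By convexity, a step $\eta$ gives $q'^2\le q^2-2\eta(\mathcal E-\varepsilon)+\eta^2M^2$. If $q\ge\max(q_0,\eta M^2/c_0)$, this implies $q'\le q-c_0\eta/2$. Otherwise use $q'\le q+M\eta$. For a constant $C_1$, every step thus satisfies
$$
q'\le\max\{q-c_0\eta/2,\ C_1(1+\eta)\}.\tag{14}
$$

Consider a late epoch. Its top step $\eta=e^\Lambda$ is the largest step so far, and $q(W_0)$ is bounded on the sublevel set. By (14), $q\le C_1(1+\eta)$ after that step.

Short steps preserve this bound. The next long step $\eta'=e^{-1/\omega}\eta$ improves it to $C_1(1+\eta')$, provided $C_1(e^{1/\omega}-1)\le c_0/2$. By induction, the epoch ends with $q\le2C_1$.

Finally, $N$ steps of size $\tau\le1/M^2$ from a point $W$ give a gap of at most $\mathcal E(U)+\|W-U\|^2/(2\tau N)$, for every $U$. The next opening block therefore ends with $\mathcal E\le\varepsilon+2C_1^2/(\omega\Lambda)\le2\varepsilon$. ∎

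#### A.2.2 Proof of Theorem 3

By Lemma 5, the hypothesis of Lemma 4 holds at the first round of some late epoch $\nu_0$. Consecutive long steps grow by at most $e^{1/\omega}$, so it holds at every later round. Later opening blocks preserve it, by the short-step part of Lemma 4.

The top round of epoch $\nu\ge\nu_0$ has $\zeta\le e^{-2^\nu}$, and $Z$ never increases afterwards. Lemma 4 and (13) give
$$
\|X_k\|+Z(Y_k)+\mathcal E(W_k)\le Ce^{-2^{\nu-1}}\qquad\text{throughout each epoch }\nu>\nu_0 .\tag{15}
$$

Epoch $\nu$ has at most $8\omega_\nu^34^\nu$ steps, and $\omega_\nu\le\nu$. By (15), the error terms in Lemma 3 are summable. Telescoping gives $\gamma\|Y_k\|\le-\psi(Y_k)+C'$, where $C'$ denotes constants that also depend on the schedule and on a bound for $\|W_0\|$.

By the definition of $Z$, we have $\min_{j,v}\langle A_{jv},Y_k\rangle\ge-\psi(Y_k)-C$. Since $X_k$ is bounded, it follows that
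$$
(e_z-e_v)^\top W_kh_j\ge\gamma\|W_k\|-C',\qquad |(e_z-e_{z'})^\top W_kh_j|\le C
$$
for the indices in (1). Moreover, $M\|W_k\|\ge-\psi(Y_k)-C\ge2^{\nu-1}-C$. Hence $\operatorname{err}(W_k)\le C'2^{-\nu}$ in late epochs.

It remains to choose $\omega_\nu$. Epoch $\nu$ ends by time $11\omega_\nu^34^\nu$. For each fixed $\omega$, the maximum of $r(k)$ over $k\le11\omega^34^\nu$ is $o(2^\nu)$. So we can let $\omega_\nu\to\infty$ slowly enough that $r(k)\le2^\nu/\omega_\nu$ throughout every late epoch $\nu$. The three bounds follow, with the stated uniformity.

Stability follows as well. Each of the finitely many earlier steps raises the loss by at most $M^2\eta_k$.

For one-hot data, $\mathcal F=\{0\}$ and $X\equiv0$. Lemmas 4 and 5 then need no blocks within rounds. Epoch $\nu$ has at most $4\omega_\nu^22^\nu$ steps, and the same way of choosing $\omega_\nu$ works for every $r(k)=o(k)$. ∎

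#### A.2.3 Proof of Corollary 1

Sufficiency is Theorem 3. Conversely, a schedule that attains $r$ is stable on every $\mathcal T_\lambda$ and has $D_k(\lambda)\to0$. Lemma 1(b) gives $P_k=o(k)$. Lemma 2, applied with arbitrarily small $\varepsilon$, gives $\log\big(1+\sum_{i<k}\eta_i\big)=o(\sqrt k)$. By (11) and (5), $\mathcal E(W_k)\ge e^{-o(\sqrt k)}$ on $\mathcal T_1$. Hence $r(k)=o(\sqrt k)$. ∎

### A.3 Proof of Proposition 1

Put $\beta=\sqrt2\alpha$, $G(\xi)=s(-\xi-\log2)-2/3$, $G_k=G(\xi_k)$ and $s_k=s(y_k)$. The sum of the rows of $W_k$ is constant, and
$$
\xi_{k+1}=\xi_k-\beta\operatorname{sgn}(\xi_k)(1-\delta_k),\qquad y_{k+1}=y_k+\frac{\beta s_k}{\sqrt{G_k^2+s_k^2}},\qquad \delta_k=1-\frac{|G_k|}{\sqrt{G_k^2+s_k^2}} .
$$
Since $s_k>0$, each $\xi_k$ is an analytic function of $(\xi_0,y_0)$. It is nonzero for large $\xi_0$. So for almost every initialization, $\xi_k\ne0$ for all $k$. Fix such an initialization.

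The sequence $\xi_k$ is bounded, because $|\xi_{k+1}|\le\max(|\xi_k|,\beta)$. Also $\beta s_k/\sqrt2\le y_{k+1}-y_k\le\beta$. Hence $y_k\to\infty$, and comparison with $\int_{y_0}^\infty s$ gives $\sum_ks_k^2<\infty$.

We show that $\liminf|\xi_k|>0$. Choose $\varepsilon\in(0,\beta/4)$ so that $|G|$ is smaller on $[-\varepsilon,\varepsilon]$ than anywhere outside $(-\beta/2,\beta/2)$. Suppose $0<\xi_k\le\varepsilon$ at a late time. The negative case is analogous.

*Case (i): $\delta_k\le1/4$.* Then $\xi_{k+1}\le-\beta/2$, so $\delta_{k+1}\le\delta_k$. Thus $\xi_{k+2}=\xi_k+\beta(\delta_k-\delta_{k+1})\in[\xi_k,\beta/2]$.

*Case (ii): $\delta_k>1/4$.* Then $\sqrt{G_k^2+s_k^2}\le2s_k$. Since $s_k$ is small, $\beta(1-\delta_k)\ge\beta|G_k|/(2s_k)\ge2\xi_k$. Thus $\xi_{k+1}\in[-3\beta/4,-\xi_k]$.

Repeating this, either $|\xi|$ never again falls below $|\xi_k|$, or we reach $\varepsilon<|\xi|\le3\beta/4$. In the second case $\operatorname{dist}(\xi,\beta\mathbb Z)\ge\varepsilon$. While this distance is at least $\varepsilon/2$, step $i$ changes it by at most $\beta\delta_i\le\beta s_i^2/(2G_i^2)\le C_\varepsilon s_i^2$. At a late time these changes sum to less than $\varepsilon/2$. So in both cases $\liminf|\xi_k|>0$.

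It follows that $\liminf\mathcal E(W_k)>0$ and that $y_{k+1}-y_k=\Theta(e^{-y_k})$. Hence $y_k=\log k+O(1)$ and $\|W_k\|=\Theta(\log k)$. Finally $|x_{k+1}-x_k|\to\beta$, so $|x_k|\ge\beta/3$ infinitely often. The bound on $\operatorname{err}$ in (5) holds for this training set too, and gives the last claim. ∎
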